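# COMPACT COERCIVITY SETS FOR EQUILIBRIUM CONSTRAINTS IN TOPOLOGICAL VECTOR SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how far the existence theorem of Birbil, Bouza, Frenk and Still for equilibrium constraints extends to Hausdorff topological vector spaces. Its coercivity condition involves a compact set $B$ that need not be convex, whereas the classical theorem of Ky Fan needs $B$ to lie in a compact convex subset of the domain. We prove that for compact $B$ it suffices that each countable subset of $B$ lies in such a set. In the other direction, we construct an infeasible coercive constraint whenever the convex hull of $B$ contains a polygonal ray with no cluster point in the domain. For countable $B$ this is the only obstruction. It follows that Fan's condition is necessary in metrizable spaces and in weak topologies of normed spaces. In particular, the existence theorem holds on all closed convex subsets of a metrizable space if and only if the space is complete and locally convex. A nonmetrizable example shows that Fan's condition is not necessary in general.

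KEYWORDS. Equilibrium problems, existence of feasible points, KKM lemma, coercivity, Ky Fan inequality, Fréchet spaces.

## 1. Introduction

An *equilibrium constraint* asks for a point $y$ of a convex set $C$ with $\phi(y,v)\ge0$ for all $v\in C$. Variational inequalities and Nash equilibrium conditions have this form. For compact $C$, feasibility is usually derived from the KKM lemma [6]. For noncompact $C$ one adds a coercivity condition, which says that the points of some test set exclude every $y$ outside a compact set. This paper studies which test sets can serve this purpose. Standard terms and quoted results are collected in Appendix A.

Let $X$ be a real Hausdorff topological vector space and $C\subseteq X$ a nonempty convex set with the relative topology. For $\phi:C\times C\to\mathbb R$ put
$$\Phi(v):=\{y\in C:\phi(y,v)\ge0\},\qquad V(\phi,C):=\bigcap_{v\in C}\Phi(v).$$
We call $\phi$ *admissible* if it is upper semicontinuous in $y$ and properly quasimonotone (see Definition A.1). For a nonempty set $B\subseteq C$ and a compact set $S\subseteq C$, consider the condition
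$$\inf_{v\in B}\phi(y,v)<0\quad\text{for every } y\in C\setminus S. \tag{1.1}$$
It is equivalent to $\bigcap_{v\in B}\Phi(v)\subseteq S$. We call $B$ *decisive* if $V(\phi,C)\neq\emptyset$ for every admissible $\phi$ that satisfies (1.1) with some compact $S$.

Birbil, Bouza, Frenk and Still [2, Theorem 2] proved that every compact subset of a closed convex set $C\subseteq\mathbb R^m$ is decisive. In an arbitrary space $X$, Fan [7, Theorem 4] proved that $B$ is decisive under the condition

**(F)** $B$ is contained in a compact convex subset of $C$.

For compact $B\subseteq\mathbb R^m$ this condition is automatic, and that is where the proof in [2] uses finite dimension. The coercing families of [1] still consist of sets satisfying (F). Žitković [13] weakens compactness when all sets $\Phi(v)$ are convex, which we do not assume. We know of no earlier result that determines when (F) is necessary.

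In Section 2 we show that for compact $B$ it is enough to require (F) of the countable subsets of $B$. We also give a space in which the theorem of [2] holds although some compact sets violate (F). In Section 3 we construct infeasible constraints from polygonal rays and characterize the countable decisive sets. In Section 4 we prove that (F) is necessary in metrizable spaces, in weak topologies of normed spaces, and for closed convex $B$. Among metrizable spaces, the theorem of [2] therefore extends exactly to the Fréchet spaces.

Throughout, $P:=co(B)$ and $D$ is the closure of $P$ in $C$.

## 2. Existence of Feasible Points

In this section we weaken (F) for compact sets $B$. The first lemma is the usual finite intersection argument, as in [2] and [7].

**Lemma 1.** *If $\bigcap_{v\in B\cup F}\Phi(v)\ne\emptyset$ for every admissible $\phi$ and every finite $F\subseteq C$, then $B$ is decisive.*

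*Proof.* Under (1.1) these intersections are closed subsets of $S$ with the finite intersection property. A point common to all of them belongs to $V(\phi,C)$. □

The proof of the next result applies the KKM lemma to several finite subsets of $B$ at once and then discards the one with the least weight. The inductive choice of these subsets resembles the double limit arguments for weak compactness (see [8]).

**Theorem 1.** *Let $B\subseteq C$ be nonempty and compact. If every countable subset of $B$ is contained in a compact convex subset of $C$, then $B$ is decisive.*

*Proof.* The convex hull of two compact convex sets is compact, so the hypotheses remain true when finitely many points are added to $B$. By Lemma 1 it suffices to show $\bigcap_{v\in B}\Phi(v)\ne\emptyset$ for admissible $\phi$. Suppose that this intersection is empty.

Every sequence in $P$ lies in the convex hull of a countable subset of $B$, and hence in a compact set. Thus $P$ is bounded.

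For each nonempty countable $A\subseteq B$, choose a compact convex set $D_A$ with $A\subseteq D_A\subseteq C$. By compactness there is a finite set $F_A\subseteq B$ such that $\bigcap_{v\in F_A}\Phi(v)$ misses $D_A$. This intersection is closed in $C$. Hence there is a balanced neighborhood $W_A$ of $0$ with
$$(D_A+W_A+W_A)\cap\bigcap_{v\in F_A}\Phi(v)=\emptyset. \tag{2.1}$$
Choose an integer $r_A\geq1$ with $P-P\subseteq r_AW_A$.

There is a pair $(r,s)$ such that every finite subset of $B$ is contained in a member of
$$\mathcal A:=\{A: r_A=r,\ |F_A|=s\}.$$
Otherwise we could choose an exceptional finite set for each pair. The union $A$ of these sets would be countable and would contain the exceptional set for $(r_A,|F_A|)$, a contradiction.

For $A\in\mathcal A$, list $F_A$ as $v_A=(v_A^1,\dots,v_A^s)\in B^s$. The sets
$$cl\{v_A: A\in\mathcal A,\ A\supseteq G\},\qquad G\subseteq B\text{ finite},$$
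have the finite intersection property. Since $B^s$ is compact, they have a common point $(w^1,\dots,w^s)\in B^s$.

For each $A\in\mathcal A$, fix a balanced neighborhood $N_A$ of $0$ whose $rs$-fold sum lies in $W_A$. We can now choose $A_1,\dots,A_r\in\mathcal A$ successively so that
$$A_j\supseteq\{w^1,\dots,w^s\}\cup F_{A_1}\cup\dots\cup F_{A_{j-1}}, \tag{2.2}$$
$$v_{A_j}^l-w^l\in N_{A_i}\qquad(i<j,\ 1\le l\le s). \tag{2.3}$$

By Theorem A.1, some convex combination
$$y=\sum_{j=1}^r\sum_{l=1}^s\lambda_{jl}v_{A_j}^l$$
belongs to $\Phi(v)$ for all $v\in F_{A_1}\cup\dots\cup F_{A_r}$. Choose $i$ with $\lambda:=\sum_l\lambda_{il}\le1/r$, and put
$$y':=\sum_{j<i}\sum_l\lambda_{jl}v_{A_j}^l+\sum_{j\ge i}\sum_l\lambda_{jl}w^l .$$
By (2.2) we have $y'\in co(A_i)\subseteq D_{A_i}$. Moreover,
$$y-y'=\sum_l\lambda_{il}(v_{A_i}^l-w^l)+\sum_{j>i}\sum_l\lambda_{jl}(v_{A_j}^l-w^l).$$
The first sum lies in $\lambda(P-P)\subseteq W_{A_i}$. The second lies in $W_{A_i}$ by (2.3). This contradicts (2.1) for $A=A_i$. □

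The following example shows that Theorem 1 covers spaces, and individual functions $\phi$, for which Fan's hypothesis fails.

**Example 1.** Let $\Gamma$ be the first ordinal of cardinality greater than the continuum $\mathfrak c$, and let $T:=\{0,1\}^\Gamma$. Let $X$ consist of the signed Radon measures on $T$ that are carried by the closure of a countable set. We give $X$ the weak\* topology.

A countable subset of a compact set in $X$ is norm bounded by the uniform boundedness principle. Its members are all carried by the closure $T_1$ of one countable set. It therefore lies in a closed norm ball of measures on $T_1$, which is a compact convex subset of $X$. By Theorem 1, *every nonempty compact subset of every closed convex set $C\subseteq X$ is decisive.*

Let $\Gamma'\subseteq\Gamma$ with $|\Gamma'|>\mathfrak c$, and let $T'$ be the subcube of points supported in $\Gamma'$. On any countable subset of $T$ two of the coordinates in $\Gamma'$ agree, so the closure of that subset does not contain $T'$. Hence the uniform product measure on $T'$ is not in $X$. It is, however, a weak\* limit of convex combinations of Dirac measures on $T'$. Consequently,
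$$co\{\delta_t:t\in T'\}\ \text{ lies in no compact subset of }X. \tag{2.4}$$
Let $C$ be the set of probability measures in $X$. By (2.4), the compact decisive set $B:=\{\delta_t:t\in T\}$ violates (F).

In general $B$ cannot be exchanged for a test set satisfying (F). Let $T_0$ be the set of nonzero points of $T$ with finite support. By transfinite recursion, choose an injection $\gamma:T_0\to\Gamma$ with $\gamma(t)>\max\operatorname{supp}t$. Write $C_\alpha:=\{\mu\in C:\mu\{t:t_\alpha=1\}=0\}$, and put
$$\Phi(\delta_t):=C_{\gamma(t)}\quad(t\in T_0),\qquad \Phi(\delta_0):=\bigcap_{\alpha\notin\gamma(T_0)}C_\alpha .$$
For all other $v$ put $\Phi(v):=C$. Let $\phi(y,v)$ be $0$ on $\Phi(v)$ and $-1$ elsewhere. This function is admissible: a convex combination of $\delta_0$ and finitely many $\delta_t$, $t\in T_0$, lies in the set $\Phi(\delta_t)$ with the largest $\gamma(t)$. Condition (1.1) holds with $S=\{\delta_0\}$.

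Now let $L\subseteq C$ be compact and convex. By (2.4), the closed set $\{t:\delta_t\in L\}$ misses a nonempty open subset of $T$. That subset contains more than $\mathfrak c$ points of $T_0$. Let $\Gamma'$ be the set of their images under $\gamma$. Then $\bigcap_{v\in L}\Phi(v)$ contains the set in (2.4), so (1.1) fails for every test set contained in $L$.

## 3. Construction of Infeasible Constraints

In this section we identify a geometric obstruction to decisiveness. The set $B$ need not be compact.

By a *counterexample for $B$* we mean a function $\phi$ that is upper semicontinuous in $y$, quasiconvex in $v$, zero on the diagonal, and satisfies
$$\inf_{v\in B}\phi(y,v)<0\quad\text{for every }y\in C.$$
Such a function is admissible by [2, Lemma 2], whose proof does not use the dimension. It satisfies (1.1) for every $S$, and $V(\phi,C)=\emptyset$.

A *ray* in $P$ is a sequence of segments $\sigma_k=[p_k,p_{k+1}]$, $k\ge1$, with all $p_k\in P$. A *cluster point* of the ray is a point each of whose neighborhoods meets $\sigma_k$ for infinitely many $k$. The ray *escapes* if it has no cluster point in $C$, that is, if its segments form a locally finite family in $C$.

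Klee [10] used closed rays to construct maps without fixed points. Dobrowolski and Marciszewski [4] found such rays in all noncompact convex subsets of metric linear spaces. We need the following polygonal version, which is proved in Appendix B.

**Lemma 2.** *Let $\rho$ be an F-seminorm (see Definition A.2) for which $D$ is not compact. Then there is a ray in $P$ such that every point of $D$ is the center of a $\rho$-ball meeting only finitely many of its segments. In particular, the ray escapes.*

Lemma 2 applies whenever $P$ is unbounded, because a set that is totally bounded for every F-seminorm is bounded.

The map $g$ in the next proof follows Klee's idea. The main task is to turn it into closed sets indexed by points of $B$, even when $X$ has no nonzero continuous linear functional.

**Theorem 2.** *If $P$ contains an escaping ray, then there is a counterexample for $B$. In particular, $B$ is not decisive.*

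*Proof.* If $P$ is unbounded, we replace the given ray by one from Lemma 2 and keep the corresponding $\rho$.

Choose finite sets $F_1\subseteq F_2\subseteq\dots\subseteq B$ with $p_1,\dots,p_{k+1}\in P_k:=co(F_k)$. Put $F_\infty:=\bigcup_kF_k$ and $P_\infty:=\bigcup_kP_k$. Fix any inner product on the linear span of $P_\infty$. Its norm $\|\cdot\|$ induces the topology of $X$ on each finite dimensional subspace. Let $d_k(y)$ be the distance from $y$ to $\sigma_k$ in this norm.

*Thickening the ray.* Choose $\varepsilon_k>0$ so small that the following hold.

(a) If $j\le k$ and $P_j\cap\sigma_k=\emptyset$, then $d_k>\varepsilon_k$ on $P_j$.

(b) Every $a\in\operatorname{span}(P_{k+2}-P_{k+2})$ with $\|a\|\le\varepsilon_k$ lies in $\frac1k(P-P)$ if $P$ is bounded, and satisfies $\rho(a)\le1/k$ otherwise.

In both cases (b) implies that the sets
$$M_k:=\{y\in P_{k+2}:d_k(y)\le\varepsilon_k\}$$
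form a locally finite family in $C$.

*A map without fixed points.* For $y\in P_\infty$ define
$$\tau(y):=\max\Big\{2,\ \sup_{k\ge1}\,(k+2)\big(1-d_k(y)/\varepsilon_k\big)\Big\}.$$
Each compact set $P_j$ meets only finitely many segments. By (a), only finitely many terms of the supremum are positive anywhere on $P_j$. Hence $\tau$ is finite and continuous on each $P_j$.

Let $p(t)$, $t\ge1$, be the piecewise affine path with $p(k)=p_k$, and put $g(y):=p(\tau(y))$. On each $P_j$ the map $g$ is continuous and has finite dimensional range. Since $\tau\ge k+2$ on $\sigma_k$, we have
$$k<\tau(y)\le k+1\quad\Longrightarrow\quad g(y)\in\sigma_k\subseteq P_k\ \text{ and }\ g(y)\ne y. \tag{3.1}$$
The sets $Z_j:=\{y\in P_j:\tau(y)\ge j\}$ are compact. For $j\ge3$ the definition of $\tau$ gives $Z_j\subseteq\bigcup_{k\ge j-2}M_k$. Thus the family $(Z_j)$ is locally finite in $C$.

*The closed sets.* For $v\in F_\infty$, let $k(v)$ be the least $k$ with $v\in F_k$, and put
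$$\Psi(v):=\{y\in P_{k(v)}:\tau(y)\le k(v)\}\ \cup\ \bigcup_{j\ge1}\{y\in Z_j:\langle g(y)-y,v-y\rangle\le0\}.$$
This is a locally finite union of compact sets, so it is closed in $C$. For $y\in C$, let $R(y):=\{v\in F_\infty:y\notin\Psi(v)\}$. We claim that
$$R(y)\ne\emptyset\quad\text{and}\quad y\notin co(R(y)). \tag{3.2}$$

The first assertion is clear if $y\notin P_\infty$. Otherwise take $k$ as in (3.1). Since $g(y)\in co(F_k)$, some $v\in F_k$ satisfies
$$\langle g(y)-y,v-y\rangle\ge\|g(y)-y\|^2>0.$$
Also $k(v)\le k<\tau(y)$, and so $v\in R(y)$.

For the second assertion, suppose $y\in co(G)$ for a finite set $G\subseteq R(y)$. Let $k:=\max_{v\in G}k(v)$, so that $y\in P_k$. Since $y\notin\Psi(v)$ for a $v$ attaining this maximum, we get $\tau(y)>k$. Hence $y\in Z_k$, and therefore $\langle g(y)-y,v-y\rangle>0$ for all $v\in G$. Averaging with the weights that represent $y$ gives $0>0$. This proves (3.2).

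Finally, put $\phi(y,v):=-1$ if $v\in co(R(y))$, and $\phi(y,v):=0$ otherwise. This function is quasiconvex in $v$. The set $\{y:\phi(y,v)<0\}$ is the union of the open sets $\bigcap_{w\in G}(C\setminus\Psi(w))$, taken over the finite sets $G\subseteq F_\infty$ with $v\in co(G)$. So $\phi$ is upper semicontinuous in $y$. By (3.2) it is a counterexample for $B$. □

**Remark 1.** If $C$ is metrizable, this counterexample can be made Lipschitz in $y$. Put $h_w(y):=\min\{1,\operatorname{dist}(y,\Psi(w))\}$ and $\phi(y,v):=-\sup_G\min_{w\in G}h_w(y)$, with $G$ as above and $\sup\emptyset:=0$. For $t\ge0$ we then have $\{v:\phi(y,v)<-t\}=co\{w:h_w(y)>t\}$, so the other properties are preserved.

For countable sets there is no further obstruction. We prove this by following solutions while the points of $B$ are added one at a time, in the spirit of variable dimension fixed point algorithms.

**Theorem 3.** *A nonempty countable set $B\subseteq C$ is decisive if and only if $P$ contains no escaping ray.*

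*Proof.* One direction is Theorem 2. For the other, assume that no ray in $P$ escapes.

This assumption is preserved when a point $a\in C$ is added to $B$. Indeed, consider a ray with vertices $q_k\in[p_k,a]$, where $p_k\in P$. Let $y\in C$ be a cluster point of the ray through the $p_k$. For each $x\in[p_k,p_{k+1}]$, the segment $[x,a]$ meets $[q_k,q_{k+1}]$. Hence every neighborhood of the compact segment $[y,a]$ meets infinitely many segments $[q_k,q_{k+1}]$, and $[y,a]$ contains a cluster point. By Lemma 1 it now suffices to show $\bigcap_{v\in B}\Phi(v)\ne\emptyset$ for admissible $\phi$.

By Lemma 2 the set $P$ is bounded. Write $B=\{v_1,v_2,\dots\}$, allowing repetitions. Let $\Delta$ be the set of finitely supported probability vectors with the $\ell_1$-distance, and let $\Delta_n$ consist of those supported in $\{1,\dots,n\}$. The map $\pi(\lambda):=\sum_i\lambda_iv_i$ satisfies
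$$\pi(\lambda)-\pi(\lambda')\in\|\lambda-\lambda'\|_1(P-P), \tag{3.3}$$
so it is continuous. Let $h_i(\lambda)\in[0,2]$ be the distance from $\lambda$ to the nonempty closed set $\pi^{-1}(\Phi(v_i))$, and put
$$u_i(\lambda,t):=h_i(\lambda)-3\max\{i-t,0\}.$$

Fix $n\geq2$. Consider the map that sends $(\lambda,t)\in\Delta_n\times[1,n]$ to the Euclidean projection of $\lambda+(u_1,\dots,u_n)$ onto $\Delta_n$. At a fixed point, every index in the support of $\lambda$ attains $\max_{i\le n}u_i$. By proper quasimonotonicity one of these indices has $h_i=0$, while $u_1\ge0$. So the maximum is zero, and $(\lambda,t)$ belongs to
$$\Sigma:=\{(\lambda,t)\in\Delta\times[1,\infty):\ h_i(\lambda)=0\text{ for }i\le t,\ \ \lambda_i=0\text{ for }i\ge t+1\}.$$
By Theorem A.2, for every $n$ some connected subset of $\Sigma$ meets both $t=1$ and $t=n$.

Use the metric $\|\lambda-\lambda'\|_1+|t-t'|$. The part of $\Sigma$ with $k\le t<k+1$ is totally bounded. Cover it by finitely many open balls of radius $1/k$ centered in it, and call these the balls of level $k$. Joining intersecting balls gives a locally finite graph. It contains a path from level $1$ to level $n$ for every $n$, so it has an infinite component. By König's lemma it contains an infinite simple path.

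The centers $(\lambda^j,t_j)$ along this path satisfy $t_j\to\infty$ and $\|\lambda^{j+1}-\lambda^j\|_1\to0$. The ray through the points $\pi(\lambda^j)$ has a cluster point $y\in C$. By (3.3), $y$ is also a cluster point of the sequence $\pi(\lambda^j)$. Since $\pi(\lambda^j)\in\Phi(v_i)$ whenever $t_j\ge i$, the point $y$ belongs to every $\Phi(v_i)$. □

## 4. Necessity of Fan's Condition

In this section we give three settings in which (F) cannot be weakened at all.

**Theorem 4.** *Let $B\subseteq C$ be nonempty, and assume one of the following:*

(1) *$X$ is metrizable.*

(2) *$X$ is a normed space with its weak topology.*

(3) *$B$ is convex and closed in $C$.*

*Then $B$ is decisive if and only if it satisfies (F). If (F) fails, there is a counterexample for $B$.*

*Proof.* Sufficiency is Fan's theorem. Suppose that (F) fails, so that the convex set $D$ is not compact.

In case (1), apply Lemma 2 to an F-seminorm that generates the topology, and then apply Theorem 2.

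In case (2), let $\overline P$ be the norm closure of $P$ in the completion of $X$. There is a decreasing sequence of nonempty closed convex sets $K_n\subseteq\overline P$ with no common point in $C$. If $\overline P$ is not weakly compact, this follows from Theorem A.3. If it is weakly compact, then $\overline P\not\subseteq C$, and we let every $K_n$ consist of one fixed point of $\overline P\setminus C$.

Choose $p_k\in P$ with $\operatorname{dist}(p_k,K_k)\le1/k$. For $k\ge j\ge n$, the segment $[p_k,p_{k+1}]$ lies in the weakly closed convex set $\{y:\operatorname{dist}(y,K_n)\le1/j\}$. Every cluster point of this ray therefore lies in all $K_n$. So the ray escapes, and Theorem 2 applies.

In case (3) we have $B=D$. By Lemma 2 and Theorem 2, we may assume that $B$ is compact for every F-seminorm. Take an ultrafilter on $B$ that has no limit in $B$, and let $H_\rho$ be the set of its $\rho$-limits in $B$. Each $H_\rho$ is nonempty. It is closed and convex, being the intersection of $B$ with a translate of the closed subspace $\{\rho=0\}$. Moreover,
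$$H_{\rho+\rho'}\subseteq H_\rho\cap H_{\rho'}\quad\text{and}\quad\bigcap_\rho H_\rho=\emptyset.$$

Choose a subfamily $(H_\xi)_{\xi<\kappa}$ with empty intersection and least cardinality $\kappa$. Then $\kappa$ is infinite. The sets $B_\eta:=B\cap\bigcap_{\xi<\eta}H_\xi$, $\eta<\kappa$, form a decreasing chain of nonempty closed convex sets with empty intersection.

For $y\in C$, let $\eta(y)$ be the least $\eta$ with $y\notin B_\eta$. Put $\phi(y,v):=-1$ if $v\in B_{\eta(y)}$, and $\phi(y,v):=0$ otherwise. Then $\Phi(v)=C\cap\bigcap_{\eta<\eta(v)}B_\eta$ is closed. Since $B_{\eta(y)}$ is a nonempty convex subset of $B$ that misses $y$, this $\phi$ is a counterexample for $B$. □

We can now determine the metrizable spaces to which [2, Theorem 2] extends. The two compact sets in the proof are classical (see [11] and [12]).

**Corollary 1.** *For a metrizable topological vector space $X$ the following are equivalent:*

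(1) *Every nonempty compact subset of every closed convex set $C\subseteq X$ is decisive.*

(2) *Every nonempty compact subset of $C=X$ is decisive.*

(3) *$X$ is locally convex and complete.*

*Proof.* In a Fréchet space the closed convex hull of a compact set is compact. Hence (3) implies (1), which implies (2). By Theorem 4, it remains to find a compact set violating (F) when (3) fails.

Suppose that $X$ is not locally convex. Then some balanced neighborhood $W$ of $0$ contains the convex hull of no neighborhood of $0$. Let $(W_n)$ be a decreasing base at $0$, and choose finite sets $F_n\subseteq W_n$ with $co(F_n)\not\subseteq nW$. The set $B:=\{0\}\cup\bigcup_nF_n$ is compact, and its convex hull is unbounded.

Suppose that $X$ is not complete. Take a nonconvergent Cauchy sequence $(x_n)$, thinned so that $u_n:=2^n(x_{n+1}-x_n)\to0$. The set $B:=\{0,u_1,u_2,\dots\}$ is compact. Its convex hull contains the nonconvergent Cauchy sequence $x_{n+1}-x_1=\sum_{j\le n}2^{-j}u_j$, so it lies in no compact set. □

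Thus the existence theorem fails in $L_r[0,1]$ for $0\le r<1$ and in every incomplete normed space. In sequence spaces it fails even for a Stampacchia variational inequality with an affine, strictly monotone operator.

**Example 2.** Let $C=X=\ell_r$ with $0<r<1$. Let $b_k:=k^{-1/r}$, so that $b\in\ell_1\setminus\ell_r$. Choose positive numbers $a_k\to0$ with $\sum_kb_k/a_k=1$. The set $B:=\{0\}\cup\{a_ke_k:k\ge1\}$ is compact. For the continuous function $\phi(y,v):=\langle v-y,y-b\rangle$ we obtain
$$\sum_k\frac{b_k}{a_k}\,\phi(y,a_ke_k)=-\|y-b\|_2^2<0\qquad(y\in\ell_r).$$
So $\phi$ is a counterexample for $B$.

Taking $B=C$ in Theorem 4 gives a converse of Fan's KKM theorem [6] in every Hausdorff topological vector space.

**Corollary 2.** *We have $V(\phi,C)\ne\emptyset$ for every admissible $\phi$ if and only if $C$ is compact.*

**Remark 2.** The analogue of Corollary 2 for continuous self-maps is false, since there are noncompact convex sets with the fixed point property [4].

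Theorem 4 also shows that compactness of $B$ cannot be dropped from Theorem 1. Let $B=C$ be the set of points of $[0,1]^{\omega_1}$ with countable support. Each countable subset of $B$ lies in a compact subcube contained in $C$. But $B$ is not compact, so it is not decisive.

**Conclusion.**
Among metrizable spaces, the existence theorem of [2] holds exactly in the Fréchet spaces, and Fan's condition describes all decisive sets. Without metrizability, compactness of $B$ reduces Fan's condition to countable subsets. Decisiveness is characterized in every Hausdorff topological vector space when $B$ is countable or closed and convex. We have not characterized it for uncountable compact $B$ in arbitrary nonmetrizable spaces. There Theorem 1 gives a sufficient condition and Theorem 2 a necessary one.

## APPENDIX A

For topological vector spaces and F-seminorms we refer to [9].

**Definition A.1.** *The function $\phi$ is properly quasimonotone if $\max_{v\in F}\phi(y,v)\ge0$ for every nonempty finite $F\subseteq C$ and every $y\in co(F)$.*

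**Definition A.2.** *An F-seminorm on $X$ is a continuous function $\rho:X\to[0,\infty)$ with $\rho(0)=0$, $\rho(a+b)\le\rho(a)+\rho(b)$, and $\rho(ta)\le\rho(a)$ for $|t|\le1$. Metric notions for $\rho$ refer to the pseudometric $\rho(a-b)$.*

Every neighborhood of $0$ contains a ball of some F-seminorm. If $X$ is metrizable, a single F-seminorm generates its topology.

**Theorem A.1** (KKM lemma, see [6] and [2, Theorem B.3]). *If $\phi$ is admissible and $F\subseteq C$ is nonempty and finite, then $co(F)\cap\bigcap_{v\in F}\Phi(v)\ne\emptyset$.*

**Theorem A.2** (Browder [3]). *If $\Delta_n$ is a simplex and $G:\Delta_n\times[a,b]\to\Delta_n$ is continuous, then $\{(\lambda,t):G(\lambda,t)=\lambda\}$ has a connected subset meeting both $t=a$ and $t=b$.*

**Theorem A.3** (Šmulian, see [5, Section V.6]). *A closed convex subset of a Banach space is weakly compact if and only if every decreasing sequence of its nonempty closed convex subsets has a common point.*

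## APPENDIX B

To prove Lemma 2 without local convexity, we use an elementary fact about triangles.

**Lemma B.1.** *Let $x_1,x_2,x_3$ be points, one on each side of a possibly degenerate triangle in $X$. Then some vertex equals $\sum_ic_ix_i$ with all $|c_i|\le2$.*

*Proof.* Multiplying $x_i$ by a suitable number in $[1,2]$ gives a point $z_i=u+\theta_iu'$, where $u,u'$ are the ends of its side and $\theta_i\in[0,1]$. Direct that side from $u$ to $u'$. Two of the three directed sides form a path. After renaming, the vertices $a,b,c$ thus satisfy
$$z_1=a+\theta_1b,\qquad z_2=b+\theta_2c.$$
Put $z:=z_1-\theta_1z_2=a-\theta_1\theta_2c$. If $z_3=c+\theta_3a$, then $a=(z+\theta_1\theta_2z_3)/(1+\theta_1\theta_2\theta_3)$. If $z_3=a+\theta_3c$, then $a\in[z,z_3]$. In both cases $a$ is a combination of the $z_i$ with coefficients in $[-1,1]$. □

*Proof of Lemma 2.* All metric notions refer to $\rho$. The set $P$ is dense in $D$. Points of $C\setminus D$ have a neighborhood in $C$ that misses $P$, so the last assertion of the lemma follows from the first.

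Suppose first that $P$ is totally bounded. Then $D$ is totally bounded and not complete, so $P$ contains a Cauchy sequence $(p_k)$ with no limit in $D$. The diameters of the segments $[p_k,p_{k+1}]$ tend to zero. If every ball around some $y\in D$ met infinitely many of them, then $(p_k)$ would converge to $y$. So this ray has the required property.

Otherwise there are $\varepsilon>0$ and points $q_1,q_2,\dots\in P$ at mutual distance at least $\varepsilon$. Put
$$L_k:=\Big\{\sum_{i\le k}t_iq_i:|t_i|\le k\Big\},\qquad N_k:=\{y\in X:\operatorname{dist}(y,L_k)<\varepsilon/18\}.$$
The sets $L_k$ are compact, convex, symmetric and increasing. Call a pair $\{n,n'\}$ *$k$-bad* if $[q_n,q_{n'}]$ meets $N_k$.

If all three pairs of a triple are $k$-bad, Lemma B.1 shows that one of the three points is within $\varepsilon/3$ of the compact set $6L_k$. Only finitely many $q_n$ have this property. By Ramsey's theorem, every infinite set of indices therefore has an infinite subset with no $k$-bad pair.

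Choose infinite sets $I_1\supseteq I_2\supseteq\cdots$ such that $I_k$ has no $k$-bad pair. Choose $n_1<n_2<\cdots$ with $n_k\in I_k$, and put $p_k:=q_{n_k}$. Then $\sigma_k\cap N_k=\emptyset$ for every $k$.

Let $y\in D$. If $y$ lies in some $N_k$, then this open set misses all $\sigma_j$ with $j\ge k$. If not, then $y$ has distance at least $\varepsilon/18$ from $\bigcup_kL_k$, which contains the whole ray. □
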